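# Generating without Learning: Leafwise Shuffling and a Phase Transition in Data Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a generator that only recombines observed values can produce new data from too few records to estimate their distribution. Our criterion is sample amplification: turn $n$ independent rows into $n+m$ rows that no discriminator can tell from an independent sample, even if it knows the true distribution. We show that shuffling columns within the leaves of a forest achieves error $O(m\sqrt d/n)$ for $d$ dependent features, under a standard entropy mixing condition. For Ising models on a given graph of bounded degree, this rate is optimal throughout the tree uniqueness regime. There, generation takes order $\sqrt d$ rows, while density estimation takes order $d$. Immediately beyond the uniqueness threshold, we construct models for which every algorithm needs $d/\operatorname{polylog}d$ rows to add a single one. Data synthesis therefore has a statistical phase transition that density estimation does not.

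## 1 INTRODUCTION

Generative modeling is usually treated as an application of density estimation: first fit a distribution, then draw from it. In high dimensions the first step is expensive. Even $d$ independent bits require order $d$ records for an estimate that is accurate in total variation.

The adversarial random forest (ARF) of Watson et al. (2023) suggests another route. Its internal generator fits no density. It resamples observed values, one feature at a time, inside leaves where the features are meant to be independent. Training ends when a classifier can no longer separate the result from real data. The accompanying theory is asymptotic and holds the dimension fixed. It does not say whether recombination produces anything new, or whether it can succeed where estimation cannot.

Fooling a classifier one row at a time does not settle these questions, since a copied training row already has the right distribution. We therefore show the discriminator the whole table, and require that table to be longer than the input. This is the *sample amplification* problem of Axelrod et al. (2020). It is known to be easier than estimation for product distributions and Gaussians.

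We give an amplifier for dependent features that is built entirely from recombination. For Ising models we locate the exact boundary of its advantage, and show that no other generator can move that boundary. The table gives the worst-case number of rows needed for a small constant error. The graph has maximum degree $\Delta$, and all parameters have magnitude at most $\beta$.

| Regime | Estimate the density | Generate one more row |
|---|---|---|
| $(\Delta-1)\tanh\beta<1$ | $\Theta(d)$ | $\Theta(\sqrt d)$ (Thm. 2) |
| $(\Delta-1)\tanh\beta>1$ | $\Theta(d)$ | $d^{1-o(1)}$ (Thm. 3) |

After surveying earlier work (Sect. 2) and fixing notation (Sect. 3), we present the algorithm and its guarantee (Sect. 4), followed by the phase transition (Sect. 5). Limitations and open problems are in Sects. 6 and 7.

## 2 RELATED WORK

If a generator is judged by the distance from its fitted distribution to the truth, sampling is essentially as hard as estimation (Singh et al., 2018). Graphical structure reduces this cost (Devroye et al., 2020; Vandermeulen et al., 2024), but not below order $d$.

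The closest work is that of Axelrod et al. (2020, 2024). They show that order $n/\sqrt d$ rows can be added for Gaussians with known covariance and for many product families. For products, they append an estimated row and shuffle every column independently. We borrow their one-column calculation and their voting argument for lower bounds. Unrestricted shuffling destroys dependence, however. Their bound for general exponential families has dimension-dependent constants, and their bound through $\chi^2$ estimation of the joint law needs $n$ of order at least $d/\log d$ here. We know of no smaller sample size for Ising models on general bounded-degree graphs. They also give families, such as Gaussians with low-rank covariance, where amplification is as hard as learning.

The moves in our algorithm have a history. Copying a value from a record with a matching neighborhood underlies texture synthesis (Efros and Leung, 1999; Levina and Bickel, 2006), and amounts to sampling a dependency network (Heckerman et al., 2000). Huang and Janson (2020) permute entries among rows with matching neighborhoods to construct knockoffs. Caputo and Sinclair (2024) study exchanges of spins between configurations. Our contribution is to show that such moves absorb an inaccurate extra row at the optimal rate.

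The uniqueness threshold is best known as a *computational* boundary for sampling from a specified model (Weitz, 2006; Sly, 2010; Sly and Sun, 2014; Galanis et al., 2016). We use gadgets from that literature. Risteski and Vuong (2026) use signature schemes to build Ising models that cannot be amplified efficiently under cryptographic assumptions. Our lower bound is unconditional and allows unlimited computation.

## 3 BACKGROUND

Let $P$ be a distribution on a finite product space $\mathcal X_1\times\dots\times\mathcal X_d$. A training table has law $P^{\otimes n}$. We write TV, KL and $\chi^2$ for total variation distance and the two usual divergences, so that $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$. For a Markov kernel $M$, the output law on input law $Q$ is $QM$.

An *amplifier* is a randomized map $M$ from tables with $n$ rows to tables with $n+m$ rows. The optimal error over a class $\mathcal P$ is
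$$\epsilon^*(\mathcal P,n,m)=\inf_M\sup_{P\in\mathcal P}\mathrm{TV}\big(P^{\otimes n}M,\;P^{\otimes(n+m)}\big).$$
Error $\epsilon$ means that no classifier separates the output from a real table with balanced accuracy above $(1+\epsilon)/2$. The amplifier may alter the original rows.

For a graph $G$ on $[d]$, let $\mathcal I(G,\beta)$ be the class of Ising models
$$P(\mathbf x)\propto\exp\Big(\sum_{uv\in G}J_{uv}x_ux_v+\sum_vh_vx_v\Big),\qquad\mathbf x\in\{\pm1\}^d,$$
with couplings $|J_{uv}|\le\beta$ and fields $|h_v|\le\beta$. For bounded degree and any fixed $\beta>0$, estimating such a model to a small constant TV error takes $\Theta(d)$ rows. The upper bound is due to Devroye et al. (2020), and the lower bound holds already for independent spins. Appending a draw from the estimate shows that $O(d)$ rows always suffice to add one more.

## 4 FORESTS FOR SAMPLE AMPLIFICATION

ARFs seek leaves in which all features are independent. We ask less of each tree. Our forest has one tree per feature, and tree $j$ need only make $X_j$ independent of the remaining features.

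Tree $j$ splits on features other than $j$ and assigns a row $\mathbf x$ to a leaf $\ell_j(\mathbf x)$. Call two features adjacent if the tree of either one splits on the other. Partition $[d]$ into classes $U_1,\dots,U_r$ that contain no adjacent pair. Let $\Gamma_U$ be the Gibbs update, which redraws $\mathbf x_U$ from $P$ given the other coordinates. We assume:

- **(A1)** Given $\ell_j(\mathbf X)$, the feature $X_j$ is independent of all other features. Each event $\{\ell_j(\mathbf X)=\ell,\ X_j=x\}$ has probability at least $\alpha>0$.
- **(A2)** For some $\gamma\in(0,1]$ and every distribution $Q$,
$$\frac1r\sum_{i=1}^r\mathrm{KL}(Q\Gamma_{U_i}\|P)\le(1-\gamma)\,\mathrm{KL}(Q\|P).$$

A positive Markov random field satisfies (A1) when tree $j$ splits fully on the neighbors of $j$. Assumption (A2) is a block factorization of entropy, which holds for many spin systems with $\gamma$ independent of $d$ (Blanca et al., 2022).

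Our algorithm, FORests for AMplification (FORAM), never evaluates $P$ or $\Gamma_U$.

> **Algorithm 1: FORAM**
>
> **Input:** a table with $n\ge2$ rows, the forest, the number $m$ of new rows, and a number of steps $T$.
>
> **Output:** a table with $n+m$ rows.
>
> 1. Set aside $\lfloor n/2\rfloor$ rows as *donors*. The rest form the *working table*.
> 2. Repeat $m$ times:
>    - **Seed.** Start with a fixed row $\mathbf y$. For $T$ steps, draw a class $U$ uniformly, and for each $j\in U$ copy $y_j$ from a random donor in leaf $\ell_j(\mathbf y)$. If that leaf has no donor, use a uniform value.
>    - **Shuffle.** Append $\mathbf y$ to the working table. For $T$ steps, draw a class $U$ uniformly. For each $j\in U$ and each leaf of tree $j$, uniformly permute column $j$ among the working rows currently in that leaf.
> 3. Return the donors and the working table.

The seed is a poor sample. Given the donors, we can only bound its KL divergence from $P$ by order $d/n$, which is large when $n\ll d$. Shuffling repairs it. To the new row, a shuffle acts almost like an exact Gibbs update. The error removed from that row passes into the rest of the table, where only a fraction of order $1/n$ remains detectable. Let $S_U$ denote one shuffle of class $U$. All proofs are in Appx. A.

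**Lemma 1.** *Under (A1), for every distribution $Q$, class $U$ and $N\ge1$,*
$$\mathrm{KL}\big((P^{\otimes N}\otimes Q)S_U\,\big\|\,P^{\otimes N}\otimes Q\Gamma_U\big)\le\frac{2}{\alpha(N+1)}\Big(\mathrm{KL}(Q\|P)-\mathrm{KL}(Q\Gamma_U\|P)\Big).$$

The differences on the right telescope over successive steps. The seed's error of order $d/n$ thus leads to a squared TV error of order $d/n^2$.

**Theorem 1 (Amplification).** *Under (A1)–(A2), FORAM with $T=\lceil\gamma^{-1}\log n\rceil$ returns a table whose law is within*
$$\frac{13}{\alpha^{3/2}\gamma}\cdot\frac{m\sqrt d}{n}$$
*of $P^{\otimes(n+m)}$ in total variation.*

Each new row costs $O(\gamma^{-1}\log n)$ passes over the table.

### 4.1 Mixed Data

The method extends to continuous features with nonparametric densities. Suppose that $\mathbf X$ satisfies (A1)–(A2), where the leaves of tree $j$ are the configurations of the neighbors of $j$ in a graph $G$. Let each record also contain $W_1,\dots,W_d\in[0,1]$, conditionally independent given $\mathbf X$. We assume:

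- **(A3)** The conditional density of $W_j$ depends on $\mathbf X$ only through a known clique $C_j$ of $G$. Each of these densities is $B$-Lipschitz and at least $1/B$.

**Corollary 1 (Mixed data).** *Under (A1)–(A3), there is an amplifier with error at most $C\,m\sqrt d\,n^{-5/6}$, where $C$ depends only on $\alpha$, $\gamma$ and $B$.*

Order $d^{3/5}$ rows therefore suffice for generation. Density estimation needs order $d^{3/2}$ rows even for $d$ independent Lipschitz densities, by the usual hypercube argument.

## 5 A PHASE TRANSITION

We now determine when Ising models can be amplified faster than they can be learned. Fix $\Delta\ge3$ and $\beta>0$. The constants $c,C>0$ in this section depend only on these two numbers.

**Theorem 2 (Optimality).** *Suppose that $(\Delta-1)\tanh\beta<1$. For every graph $G$ on $[d]$ of maximum degree at most $\Delta$, and all $n\ge2$ and $m\ge1$,*
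$$c\min\Big\{1,\frac{m\sqrt d}{n}\Big\}\le\epsilon^*\big(\mathcal I(G,\beta),n,m\big)\le C\,\frac{m\sqrt d}{n}.$$
*FORAM attains the upper bound.*

If the nonzero couplings are bounded away from zero, the graph need not be supplied. It can be recovered in polynomial time from $O(\log(d/\delta))$ donors with failure probability $\delta$ (Bresler, 2015), which adds at most $\delta$ to the error.

The condition on $\beta$ enters the proof only through the mixing of Gibbs updates, so one might expect a better generator to dispense with it. None can.

**Theorem 3 (Phase transition).** *Suppose that $(\Delta-1)\tanh\beta>1$. There are graphs $G_d$ on $[d]$, of maximum degree at most $\Delta$, such that*
$$\lim_{d\to\infty}\;\inf_{n\le d/(\log d)^C}\epsilon^*\big(\mathcal I(G_d,\beta),n,1\big)=1.$$
*This holds even if all couplings are known.*

The hard models have polynomially many modes, indexed by the words of a linear code. Very weak external fields favor a hidden subset of these modes. That subset is large enough that real rows almost never share a mode, so an amplifier must find a favored mode that it has not seen. We show that this takes nearly as many rows as estimating the fields.

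## 6 DISCUSSION

These results support the idea behind ARF's generator. Given suitable leaves, recombination passes every test, and it does so at sample sizes where no density estimate is accurate. For Ising models in the uniqueness regime, no other architecture improves its worst-case error by more than a constant factor.

The guarantees concern FORAM and do not apply to the original ARF training loop. They require exact leaves, so smooth interactions among continuous features are not covered. The constant $\alpha$ can be exponentially small in the depth of the trees. Theorem 3 is a worst-case statement, and particular graphs may remain easy under strong dependence. We report no experiments.

Amplification adds no information about $P$. It succeeds only when $n$ and $n+m$ real rows are almost equally informative. It also gives no privacy guarantee, since FORAM releases the donors unchanged.

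## 7 CONCLUSION

Shuffling within leaves generates dependent data from order $\sqrt d$ records, the square root of what density estimation requires. For bounded-degree Ising models, this is optimal below the uniqueness threshold, and above it the worst-case saving is at most polylogarithmic. The behavior at the threshold itself remains open, as does the optimal rate for smooth interactions between continuous features.

## References

Axelrod, B., Garg, S., Sharan, V., and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.

Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.*, 52.

Blanca, A., Caputo, P., Chen, Z., Parisi, D., Štefankovič, D., and Vigoda, E. (2022). On mixing of Markov chains: Coupling, spectral independence, and entropy factorization. *Electron. J. Probab.*, 27.

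Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.

Cai, J.-Y., Galanis, A., Goldberg, L. A., Guo, H., Jerrum, M., Štefankovič, D., and Vigoda, E. (2016). #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *J. Comput. Syst. Sci.*, 82.

Caputo, P. and Sinclair, A. (2024). Nonlinear dynamics for the Ising model. *STOC*.

Chen, Z., Liu, K., and Vigoda, E. (2020). Rapid mixing of Glauber dynamics up to uniqueness via contraction. *FOCS*.

Devroye, L., Mehrabian, A., and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*, 14.

Efros, A. and Leung, T. (1999). Texture synthesis by non-parametric sampling. *ICCV*.

Galanis, A., Štefankovič, D., and Vigoda, E. (2016). Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combin. Probab. Comput.*, 25.

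Heckerman, D., Chickering, D. M., Meek, C., Rounthwaite, R., and Kadie, C. (2000). Dependency networks for inference, collaborative filtering, and data visualization. *JMLR*, 1.

Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*, 48.

Külske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.*, 239.

Levina, E. and Bickel, P. (2006). Texture synthesis and nonparametric resampling of random fields. *Ann. Statist.*, 34.

Raginsky, M. (2016). Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. *IEEE Trans. Inf. Theory*, 62.

Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

Singh, S., Uppal, A., Li, B., Li, C.-L., Zaheer, M., and Póczos, B. (2018). Nonparametric density estimation under adversarial losses. *NeurIPS*.

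Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.

Sly, A. and Sun, N. (2014). Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 42.

Vandermeulen, R., Tai, W. M., and Aragam, B. (2024). Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685.

Watson, D. S., Blesch, K., Kapar, J., and Wright, M. N. (2023). Adversarial random forests for density estimation and generative modeling. *AISTATS*.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.

## A PROOFS

Write $\pi_j(\ell)$ for the probability of leaf $\ell$ in tree $j$, and $p_j(\cdot|\ell)$ for the law of $X_j$ in that leaf. By (A1), $p_j(x|\ell)\ge\alpha/\pi_j(\ell)$ for every $x$. We will repeatedly use the fact that
$$\mathbb E\,\frac1{k+1}=\frac{1-(1-\pi)^{N+1}}{(N+1)\pi}\le\frac1{(N+1)\pi}\qquad\text{for }k\sim\mathrm{Bin}(N,\pi).\tag{1}$$

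### A.1 Proof of Lemma 1

The two laws agree on the columns outside $U$. Condition on those columns. This fixes the leaf of every row in every tree $j\in U$.

Under the second law, the entries in the columns of $U$ are now independent, each with the law $p_j(\cdot|\ell)$ of its leaf. Call this the reference law. Under $P^{\otimes N}\otimes Q$, the same description holds for the first $N$ rows. The entries $\mathbf Y_U$ of the last row are independent of them and have law $Q(\cdot|\mathbf y_{U^c})$.

Order the elements of $U$, and let $Z_j$ be column $j$ after the shuffle. Write $\mathbf Y_{<j}$ and $Z_{<j}$ for the earlier coordinates and columns within $U$. Given $\mathbf Y_{<j}$, the column $Z_j$ is independent of $Z_{<j}$. The chain rule and convexity therefore bound the conditional divergence by
$$\sum_{j\in U}\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Z_j\mid\mathbf Y_{<j})\,\big\|\,\text{reference law of column }j\big).$$
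This is the usual tensorization step for strong data processing inequalities (Raginsky, 2016).

Fix $j$. Let $\ell$ be the leaf of the last row, and put $p=p_j(\cdot|\ell)$ and $\pi=\pi_j(\ell)$. Let $q$ be the law of $Y_j$ given $\mathbf y_{U^c}$ and $\mathbf Y_{<j}$. Suppose that $k$ of the first $N$ rows lie in $\ell$.

After the shuffle, the likelihood ratio of the column to its reference law is the average of $q/p$ over the $k+1$ entries in $\ell$. Under the reference law these entries are independent, so the average has variance $\chi^2(q\|p)/(k+1)$. By Pinsker's inequality, the divergence in the $j$th term is at most
$$\frac{\chi^2(q\|p)}{k+1}\le\frac{\pi\,\|q-p\|_1^2}{\alpha(k+1)}\le\frac{2\pi\,\mathrm{KL}(q\|p)}{\alpha(k+1)}.$$

The quantities $p$, $q$ and $\pi$ depend only on the last row, and given that row, $k\sim\mathrm{Bin}(N,\pi)$. By (1), the $j$th term averages to at most $2\,\mathbb E\,\mathrm{KL}(q\|p)/(\alpha(N+1))$. Finally, the chain rule gives
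$$\sum_{j\in U}\mathbb E\,\mathrm{KL}(q\|p)=\mathrm{KL}(Q\|P)-\mathrm{KL}(Q_{U^c}\|P_{U^c}),$$
and the last divergence equals $\mathrm{KL}(Q\Gamma_U\|P)$. ∎

### A.2 Proof of Thm. 1

**The seed.** Let $\hat p_j(\cdot|\ell)$ be the law used in the seed step. If leaf $\ell$ holds $k\ge1$ donors, the expected $\chi^2$ divergence of this law from $p_j(\cdot|\ell)$ is $(|\mathcal X_j|-1)/k$. If $k=0$, the divergence is at most $\pi_j(\ell)/\alpha$. Since $|\mathcal X_j|\le\pi_j(\ell)/\alpha$, both are at most $2\pi_j(\ell)/(\alpha(k+1))$. By (1), the unconditional expectation is at most $4/(\alpha n)$.

Each tree has at most $1/\alpha$ leaves. Hence
$$E:=\sum_j\max_\ell\mathrm{KL}\big(\hat p_j(\cdot|\ell)\,\|\,p_j(\cdot|\ell)\big)\quad\text{satisfies}\quad\mathbb E E\le\frac{4d}{\alpha^2n}.$$

Condition on the donors, and let $\hat\Gamma_U$ be one seed step on class $U$. By the chain rule,
$$\mathrm{KL}(Q\hat\Gamma_U\|P)\le\mathrm{KL}(Q\Gamma_U\|P)+E.$$
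By (A2) and convexity, each step therefore takes a divergence $D$ to at most $(1-\gamma)D+E$. The initial divergence is at most $d\log(1/\alpha)$, because every conditional probability of a single feature is at least $\alpha$.

Let $Q_0$ be the law of the finished seed given the donors. Since $e^{-\gamma T}\le1/n$,
$$\mathbb E\,\mathrm{KL}(Q_0\|P)\le\frac{d\log(1/\alpha)}n+\frac{4d}{\alpha^2\gamma n}\le\bar D:=\frac{5d}{\alpha^2\gamma n}.$$

**One insertion.** Suppose that the working table has law $P^{\otimes N}$, with $N\ge n/2$, and is independent of the donors. Condition on the donors and on the classes $V_1,\dots,V_T$ drawn in the shuffle step. Put
$$Q_t=Q_{t-1}\Gamma_{V_t},\qquad D_t=\mathrm{KL}(Q_t\|P),\qquad\nu_t=P^{\otimes N}\otimes Q_t.$$
Kernels do not increase TV distance. The triangle inequality, Pinsker's inequality and Lemma 1 give
$$\begin{aligned}\mathrm{TV}\big(\nu_0S_{V_1}\cdots S_{V_T},P^{\otimes(N+1)}\big)&\le\sum_{t=1}^T\mathrm{TV}(\nu_{t-1}S_{V_t},\nu_t)+\mathrm{TV}(Q_T,P)\\&\le\sqrt{\frac2{\alpha n}}\sum_{t=1}^T\sqrt{D_{t-1}-D_t}+\sqrt{D_T/2}.\end{aligned}$$

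By (A2), $\mathbb ED_t\le e^{-\gamma t}\bar D$. Divide the steps into blocks of length $\lceil1/\gamma\rceil\le2/\gamma$, numbered from $i=0$. By Cauchy–Schwarz and Jensen, block $i$ contributes at most $\sqrt{2e^{-i}\bar D/\gamma}$ to the expected sum. Summing over $i$, the expected TV error is at most
$$\frac{2}{1-e^{-1/2}}\sqrt{\frac{\bar D}{\alpha\gamma n}}+\sqrt{\frac{\bar D}{2n}}\le\frac{13\sqrt d}{\alpha^{3/2}\gamma n}.$$

**All insertions.** Given the donors, each insertion is a Markov kernel on working tables, so the errors of the $m$ insertions add. The donors are themselves an exact independent sample. The TV error of the whole output therefore equals the expected conditional TV error of the working table. ∎

### A.3 Proof of Corollary 1

As above, it suffices to treat one insertion into an exact working table. For each $j$ and each configuration $a$ of $C_j$, let $f_{j,a}$ be the conditional density of $W_j$. Let $\hat f_{j,a}$ be the histogram with $\lceil n^{1/3}\rceil$ bins of the matching donors, or the uniform density if there are none. Each configuration has probability at least $\alpha$. The usual bias–variance bound, together with (1) and (A3), gives $\mathbb E\chi^2(\hat f_{j,a}\|f_{j,a})\le Cn^{-2/3}$.

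Given the categorical seed $\mathbf y$, draw its $j$th continuous value from $\hat f_{j,\mathbf y_{C_j}}$. Sort the values of $W_j$ in the enlarged working table into pools according to the configuration of $C_j$. Run the shuffle step on the categorical columns.

A shuffle preserves the number of rows with each clique configuration, since rows that exchange feature $u$ agree on all neighbors of $u$. We can therefore deal each pool, in uniformly random order, to the rows that now have its configuration.

Condition on the donors, the seed's categorical values and the entire history of the categorical table. The pools are independent. For each $j$, only one value has the wrong law, and it lies in a pool with $k_j$ correct values. As in Appx. A.1, the dealt values have KL divergence at most
$$\sum_j\frac{\chi^2(\hat f_{j,\mathbf y_{C_j}}\|f_{j,\mathbf y_{C_j}})}{k_j+1}$$
from their correct conditional law. Each clique has at most $1/\alpha$ configurations, so by (1) the expectation is at most $Cdn^{-5/3}$. Apply Pinsker's inequality and add the categorical error from Thm. 1. ∎

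### A.4 Proof of Thm. 2

**Upper bound.** Let tree $j$ split fully on the neighbors of $j$, and color $G$ properly with $r\le\Delta+1$ colors. Every conditional probability of a single spin is at least $b_0=(1+e^{2\beta(\Delta+1)})^{-1}$. Thus (A1) holds with $\alpha=b_0^{\Delta+1}$.

For (A2), we use the following consequence of the general block factorization theorem of Blanca et al. (2022). Consider a pairwise spin system of maximum degree $\Delta$. Suppose that, after conditioning on the values of any set of spins, the remaining single-spin probabilities are at least $b_0$. Suppose also that the influence matrix of the remaining spins has largest eigenvalue at most $\eta_0$. This matrix has entries $P(X_w=x'|X_v=x)-P(X_w=x')$ for $v\ne w$, and zero for $v=w$. Then there is $C_1=C_1(\Delta,b_0,\eta_0)$ such that, for every partition $U_1,\dots,U_r$ and every $Q$,
$$\mathrm{KL}(Q\|P)\le C_1\sum_i\big(\mathrm{KL}(Q\|P)-\mathrm{KL}(Q\Gamma_{U_i}\|P)\big).$$
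Taking $C_1\ge1$, this is (A2) with $\gamma=1/(C_1r)$.

We bound the eigenvalue with the recursion of Weitz (2006), following Chen et al. (2020). Conditioning only deletes vertices and changes fields, so we allow arbitrary fields. Let $\phi_v$ be half the log-odds of $X_v=1$. Switch the effect of $v$ on its neighbors from $-J_{uv}$ to $J_{uv}$, one neighbor at a time. This gives
$$\phi_v=h_v+\sum_{u\sim v}\operatorname{artanh}\big(\tanh J_{uv}\,\tanh\phi'_u\big),$$
where $\phi'_u$ is half the log-odds of $u$ in a model on $G-v$ whose fields are shifted by constants.

Each summand is $\tanh\beta$-Lipschitz in $\phi'_u$, and $u$ has degree at most $\Delta-1$ in $G-v$. Put $A=(1-(\Delta-1)\tanh\beta)^{-1}$. Induction on the number of vertices gives $\|\nabla_h\phi_v\|_1\le A$ when $\deg v\le\Delta-1$. In general, $\|\nabla_h\phi_v\|_1\le1+\Delta A$. Moreover,
$$\partial\phi_v/\partial h_w=P(X_w=1|X_v=1)-P(X_w=1|X_v=-1).$$
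The influence matrix thus has absolute row sums at most $2(1+\Delta A)$, and Thm. 1 applies.

**Lower bound.** We use the voting argument of Axelrod et al. (2024). Since rows can be discarded, assume $m\le n$. Applying an amplifier of error $\epsilon$ twice, the second time to just $n$ of the rows, adds $2m$ rows with error at most $2\epsilon$.

Let the spins be independent, with $P(X_j=1)=1/2+\delta\omega_j$ for independent uniform signs $\omega_j$. Take $\delta=c_0/\sqrt n$, where $c_0\le1/10$ is small enough that the fields are at most $\beta$. Let $a_N$ be the probability that a majority vote over $N$ rows recovers $\omega_j$, with ties broken at random. Majority is the Bayes rule, so $a_N$ is nondecreasing. Pinsker's inequality gives $1/2\le a_N\le3/4$ for $N\le3n$. For even $N\le3n$,
$$a_{N+1}-a_N=\delta\binom N{N/2}2^{-N}(1-4\delta^2)^{N/2}\ge c/n.$$
Hence $a_{n+2m}-a_n\ge cm/n$.

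Count the columns of a table whose majority equals $\omega_j$. For a real table of $n+2m$ rows, this count is $\mathrm{Bin}(d,a_{n+2m})$. For the amplified table it is stochastically at most $\mathrm{Bin}(d,a_n)$. Indeed, given the input and all the randomization, the signs $\omega_j$ are independent, and the input majority maximizes each success probability.

Two binomials are best separated by a threshold, so
$$2\epsilon\ge\mathrm{TV}\big(\mathrm{Bin}(d,a_n),\mathrm{Bin}(d,a_{n+2m})\big)\ge c\min\{1,m\sqrt d/n\}.$$
The last step is the standard estimate for binomials with parameters in $[1/2,3/4]$. ∎

### A.5 Proof of Thm. 3

We need a model that carries a noisy copy of a random codeword. It is constructed in Appx. A.6.

**Lemma 2.** *Suppose that $(\Delta-1)\tanh\beta>1$. There are $b,C\ge1$, depending only on $\Delta$ and $\beta$, with the following property. Let $R$ be large, let $6\log_2R\le L\le R$, and put $\lambda=C\sqrt{RL}$. Then there exist:*

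- *a model $\mu\in\mathcal I(G,\beta)$ with at most $RL^C$ vertices and maximum degree at most $\Delta$;*
- *a label $z(\mathbf x)\in\{\pm1\}^L$, and codewords $c(\zeta)\in\{\pm1\}^R$ for $\zeta\in\{\pm1\}^L$;*
- *a vector $s(\mathbf x)\in[-b,b]^R$ whose coordinates are fixed multiples of $R$ distinct spins with zero field.*

*They satisfy:*

1. *The label $z$ is uniform under $\mu$.*
2. *$|\langle c(\zeta),c(\zeta')\rangle|\le\lambda$ whenever $\zeta\ne\zeta'$.*
3. *$\mu\big(|\langle w,s-c(z)\rangle|>\lambda\big)\le4^{-L}$ for every $w\in[-b,b]^R$.*

Put $\kappa=30\log R$ and $L=\lceil(6+30b^2)\log_2R\rceil$, so that $2^{-L}e^{\kappa b^2}\le R^{-6}$. We show that the amplification error tends to one as $R\to\infty$, uniformly over $n\le R/L^3$. The theorem follows by taking $R=d/\operatorname{polylog}d$ and padding with isolated vertices.

**Typical rows.** Call $\mathbf x$ *typical* if $|\langle c(\zeta),s-c(z)\rangle|\le\lambda$ for all $\zeta$. By property 3, atypical rows have $\mu$-probability at most $2^{-L}$. A typical row satisfies
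$$\langle c(z),s\rangle\ge R-\lambda,\qquad|\langle c(\zeta),s\rangle|\le2\lambda\quad\text{for }\zeta\ne z.\tag{2}$$
Let $\mathbf x,\mathbf x'$ be independent draws from $\mu$. Except with probability $3\cdot2^{-L}$, the row $\mathbf x'$ is typical, $z\ne z'$, and $|\langle s',s-c(z)\rangle|\le\lambda$. In that case $|\langle s,s'\rangle|\le3\lambda$.

**Hidden fields.** For $\theta\in\mathbb R^R$, define
$$\Lambda_\theta(\mathbf x)=\exp\Big(\langle\theta,s\rangle-\frac{\kappa\|s\|^2}{2R}\Big),\qquad Z_\theta=\mathbb E_\mu\Lambda_\theta,\qquad P_\theta=\frac{\Lambda_\theta\,\mu}{Z_\theta}.$$
Since $\|s\|^2$ is constant, $P_\theta$ differs from $\mu$ only in $R$ fields. It belongs to $\mathcal I(G,\beta)$ when $b\|\theta\|_\infty\le\beta$.

Draw $\theta\sim\mathcal N(0,(\kappa/R)I)$. Then $\mathbb EZ_\theta=1$, and
$$\mathbb EZ_\theta^2=\mathbb E_{\mu\otimes\mu}\,e^{\kappa\langle s,s'\rangle/R}\le e^{3\kappa\lambda/R}+3R^{-6}\to1.$$
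With probability tending to one, therefore, $Z_\theta\ge1/2$ and $P_\theta\le2\Lambda_\theta\mu$.

Call a label $\zeta$ *favored* if $\langle\theta,c(\zeta)\rangle\ge\kappa/2$. We bound three expectations over $\theta$.

- The expected $\Lambda_\theta\mu$-mass of atypical rows is at most $2^{-L}\le R^{-6}$.
- Weighting the prior by $\Lambda_\theta(\mathbf x)$ shifts its mean to $\kappa s/R$. For typical $\mathbf x$, (2) then makes $\langle\theta,c(z)\rangle$ Gaussian with variance $\kappa$ and mean at least $\kappa(1-\lambda/R)$. For large $R$, typical rows with unfavored labels thus have expected mass at most $e^{-\kappa/10}=R^{-3}$.
- The expected sum of the squared masses of the labels is $\mathbb E_{\mu\otimes\mu}\big[\mathbf 1\{z=z'\}e^{\kappa\langle s,s'\rangle/R}\big]\le R^{-6}$.

By Markov's inequality and a Gaussian tail bound, with probability tending to one, $\theta$ is *good* in the following sense:
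$$b\|\theta\|_\infty\le\beta,\qquad P_\theta(\text{atypical or unfavored})\le R^{-2},\qquad\sum_\zeta P_\theta(z=\zeta)^2\le R^{-4}.\tag{3}$$

**The discriminator.** Accept a table of $n+1$ rows if its labels are distinct and all favored. For good $\theta$, (3) shows that a real table is accepted with probability $1-o(1)$.

Now fix any amplifier, with input $\mathbf X_1,\dots,\mathbf X_n$. Let $\hat\zeta$ be the first label in its output that is absent from its input. If there is none, take any label absent from the input. This choice does not involve $\theta$. If the output is accepted, then $\hat\zeta$ is favored. It remains to show that this has probability $o(1)$.

**The input says little about unseen labels.** Put $g_\zeta(\mathbf x)=\langle c(\zeta),s\rangle/R$, so that $|g_\zeta|\le b$. Fix a good $\theta$. By (2) and (3), $|g_\zeta|\le2\lambda/R$ outside a set of $P_\theta$-probability $2R^{-2}$. Consequently,
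$$n\,\mathbb E_\theta g_\zeta^2=O(nL/R)=o(1)\quad\text{uniformly in }\zeta.\tag{4}$$

Let $\tilde g_\zeta=g_\zeta\mathbf 1\{|g_\zeta|\le2\lambda/R\}$. By Hoeffding's inequality, $\sum_i(\tilde g_\zeta(\mathbf X_i)-\mathbb E_\theta\tilde g_\zeta)$ exceeds $1/8$ with probability at most $e^{-\Omega(R/(nL))}\le e^{-\Omega(L^2)}$. This permits a union bound over all $2^L$ labels.

Also, $n|\mathbb E_\theta(g_\zeta-\tilde g_\zeta)|\le2bn/R^2=o(1)$. With probability $1-o(1)$ all input rows are typical, and then $g_\zeta=\tilde g_\zeta$ on the input for every unseen $\zeta$. Hence, with probability $1-o(1)$,
$$\sum_{i=1}^n\big(g_{\hat\zeta}(\mathbf X_i)-\mathbb E_\theta g_{\hat\zeta}\big)\le1/4,\tag{5}$$
where the expectation is over a fresh row with $\hat\zeta$ held fixed.

Let $\mathcal E$ be the event that $\theta$ is good, (5) holds, and $\hat\zeta$ is favored. Fix a constant $K>0$. Fix also the input and the amplifier's randomness, and hence $\hat\zeta$. For each $\theta$ at which $\mathcal E$ occurs, consider the translate $\theta'=\theta-Kc(\hat\zeta)/R$.

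The ratio of the prior density at $\theta'$ to that at $\theta$ is
$$\exp\Big(\frac{K\langle\theta,c(\hat\zeta)\rangle}\kappa-\frac{K^2}{2\kappa}\Big)\ge e^{K/2-o(1)}.$$
Write $g=g_{\hat\zeta}$. Since $|g|\le b$, we have $\mathbb E_\theta e^{-Kg}\le\exp(-K\mathbb E_\theta g+C_K\mathbb E_\theta g^2)$ for a constant $C_K$. By (4) and (5),
$$\prod_{i=1}^n\frac{P_{\theta'}(\mathbf X_i)}{P_\theta(\mathbf X_i)}=\frac{\exp(-K\sum_ig(\mathbf X_i))}{(\mathbb E_\theta e^{-Kg})^n}\ge e^{-K/4-o(1)}.$$

On $\mathcal E$, translation thus multiplies the joint density of parameter and input by at least $e^{K/4-o(1)}$. Translation preserves Lebesgue measure, and the joint density integrates to one. Therefore $\mathbb P(\mathcal E)\le e^{-K/4+o(1)}$. As $K$ is arbitrary, $\mathbb P(\mathcal E)\to0$.

The amplified table is therefore accepted with probability $o(1)$ on average over good $\theta$, and hence for some good $\theta$. All the estimates are uniform over amplifiers and over $n\le R/L^3$. ∎

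### A.6 Proof of Lemma 2

**A phase gadget.** We use the following result of Cai et al. (2016), who call the property *nearly-independent phase-correlated spins*. It builds on Sly (2010) and Galanis et al. (2016).

*Suppose that $(\Delta-1)\tanh\beta>1$. There is $\rho\in(0,1)$ such that, for all $k$ and $\eta>0$, some graph of maximum degree $\Delta$ and size $\operatorname{poly}(k,1/\eta)$ has $k$ terminals of degree at most $\Delta-1$ and a phase function $Y(\sigma)\in\{\pm1\}$ with the following property. Under the Ising model with zero fields and all couplings $\beta$, the law of the terminals given $Y=y$ is pointwise within a factor $1\pm\eta$ of the product law with means $\rho y$.*

The result is stated there for antiferromagnets on bipartite graphs. Flipping the spins on one side gives the form above.

We may assume that $Y(-\sigma)=-Y(\sigma)$. To arrange this, add an isolated spin $\omega$ and use the phase $\omega Y(\omega\sigma)$. By spin-flip symmetry, the approximation of the terminals still holds, and each phase now has probability $1/2$.

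**A parity gadget.** We next attach auxiliary spins to three terminals, using one edge per terminal. Summing out the auxiliary spins will leave a weight exactly proportional to $1+\tau\sigma_1\sigma_2\sigma_3$, with $\tau=\tau(\beta)>0$.

Begin with four terminals $\sigma_i$, indexed by $i\in\mathbb Z_2^2$. Take eight complete binary trees of depth two: four *outer* trees indexed by $i$, and four *inner* trees indexed by $l\in\mathbb Z_2^2$. Label the leaves of each tree by $\mathbb Z_2^2$ so that siblings differ in the last bit. Join $\sigma_i$ to the root of outer tree $i$. These edges and all tree edges have coupling $J$. Join leaf $l$ of outer tree $i$ to leaf $i$ of inner tree $l$ with coupling $\beta\psi(i+l)$, where $\psi(x)=(-1)^{x_1x_2}$. All degrees are at most three.

Let $F_J(\sigma)$ be the weight after summing out the trees. For $u\in\mathbb Z_2^2$, put $\chi_u(x)=(-1)^{x_1u_2+x_2u_1}$. Then
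$$\psi(i+l+u)=\psi(i+l)\,\chi_u(i)\,\psi(u)\chi_u(l).$$
The translation $l\mapsto l+u$ is an automorphism of the graph. Its effect on the couplings is undone by multiplying outer tree $i$ and $\sigma_i$ by $\chi_u(i)$, and inner tree $l$ by $\psi(u)\chi_u(l)$. Thus $F_J$ is invariant under $\sigma_i\mapsto\chi_u(i)\sigma_i$. It is also invariant under the global flip. These maps generate all eight even sign changes, so $F_J$ depends only on $\prod_i\sigma_i$.

As $J\to\infty$, the weight $F_J$ becomes proportional to $\prod_l\cosh\big(\beta\sum_i\psi(i+l)\sigma_i\big)$. This equals $\cosh^4(2\beta)$ at $\sigma\equiv1$, and $\cosh(4\beta)$ at the odd configuration $\sigma=\psi$. The difference is $\sinh^4(2\beta)>0$. By analyticity, the two parities have different weights for some $J\in(0,\beta]$.

Freeze one terminal at $+1$, which turns its edge into a field $J$. The remaining weight is proportional to $1+\tau\sigma_1\sigma_2\sigma_3$ with $\tau\ne0$. If $\tau<0$, negate the coupling at one terminal.

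**The code.** Choose subsets $A_1,\dots,A_R\subseteq[L]$ independently and uniformly, and put $c_i(\zeta)=\prod_{a\in A_i}\zeta_a$. The inner product $\langle c(\zeta),c(\zeta')\rangle$ depends only on the coordinatewise product $\zeta\zeta'$. When $\zeta\ne\zeta'$, it is a sum of $R$ independent uniform signs. By Hoeffding's inequality and a union bound, we can fix nonempty sets for which all these inner products have magnitude at most $2\sqrt{RL}$. This gives property 2.

Compute $c(\zeta)$ by a circuit with $O(RL)$ variables. Each variable other than an input is defined by one *relation*, as a copy of an earlier variable or as a product of two. Using chains of copies, we ensure that each variable occurs in at most three relations. A relation holds when the product of its variables is $1$. Assignments to all variables correspond bijectively to choices of the inputs and of these products.

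**The model.** Replace each variable by a phase gadget with $3t+1$ terminals. For each relation, take $t$ unused terminals from each of its gadgets and arrange them into $t$ pairs or triples. Join each pair by an edge of coupling $\beta$, and each triple by a parity gadget. Each tuple then contributes a weight proportional to $1+\tau'\prod\sigma$, where $\tau'\ge\tau_0:=\min\{\tau,\tanh\beta\}$. Reserve one further terminal of each output gadget as its *port*.

This defines $\mu$, whose degrees are at most $\Delta$ and whose parameters have magnitude at most $\beta$. Let $z$ be the vector of phases of the input gadgets. In what follows, the auxiliary spins of the parity gadgets are summed out.

Take any assignment that satisfies all relations, and flip every gadget to which it assigns $-1$. This preserves $\mu$. Since the inputs of that assignment are arbitrary, $z$ is uniform, which is property 1.

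**The relations hold with high probability.** For a vector of phases, let $e_H$ be the product of the phases in relation $H$. Flipping the gadgets with phase $-1$ shows that the probability of this vector is proportional to
$$W(e)=\mathbb E_+\prod_H\ \prod_{\text{tuples of }H}\Big(1+e_H\,\tau'\prod\sigma\Big).$$
Here $\mathbb E_+$ refers to independent gadgets, each conditioned on phase $+1$.

Fix $H$ and all other signs. Replace the terminal laws of the two or three gadgets in $H$ by their product approximations. This changes $W$ by a factor between $(1-\eta)^3$ and $(1+\eta)^3$. The factor belonging to $H$ is then independent of the rest, with mean $(1+e_H\tau'\rho^{|H|})^t$. It follows that
$$\mu(e_H=-1)\le\Big(\frac{1+\eta}{1-\eta}\Big)^3(1+\tau_0\rho^3)^{-t}.$$
For $t$ a sufficiently large constant multiple of $L$, all relations hold except with probability $4^{-L}/2$. We take $\eta$ to be a small constant below, so the model has at most $RL^C$ vertices.

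**Concentration of the ports.** Let $\nu$ be $\mu$ conditioned on all phases being $+1$. Sum out everything except the ports and the terminals used in relations. Form one group from the terminals of each relation, and one group from each port. The resulting law is a product measure over groups, reweighted by one factor in $[1-\eta,1+\eta]$ per gadget.

A group meets at most three gadgets, and a gadget meets at most four groups. The conditional law of a group therefore depends on at most nine other groups, and is always within a factor $1+O(\eta)$ of its law under the product measure. For small $\eta$, the Dobrushin interdependence matrix has row and column sums at most $1/2$, and the $i$th port has $\nu$-mean $\rho_i\ge\rho/2$.

Let $s_i$ be the $i$th port divided by $\rho_i$, and put $b=2/\rho$. Then $|s_i|\le b$ and $\mathbb E_\nu s_i=1$.

Under this Dobrushin condition, Külske (2003, Thm. 1) shows the following. If $F$ changes by at most $\delta_i$ when group $i$ changes, then
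$$\nu(|F-\mathbb E_\nu F|\ge u)\le2\exp\Big(-c_1u^2\Big/\sum_i\delta_i^2\Big)$$
for an absolute constant $c_1>0$. Taking $C$ large in $\lambda=C\sqrt{RL}$, we obtain, for every $w\in[-b,b]^R$,
$$\nu\Big(\Big|\sum_iw_i(s_i-1)\Big|>\lambda\Big)\le4^{-L}/2.$$

Finally, condition $\mu$ on all relations holding and on $z=\zeta$. By the flip symmetry, the vector $(c_i(\zeta)s_i)_i$ then has the law that $s$ has under $\nu$. Apply the last bound with weights $w_ic_i(\zeta)$, and add the probability that some relation fails. This proves property 3. ∎
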